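# Moment Order and the Query Complexity of Learning Gaussian Single-Index Models from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), an instance-level classifier is trained from the label counts of bags. Ma et al. (2026) proposed matching the first $s$ factorial moments of these counts and explained the gain by a shrinking set of minimizers. They left open bags whose instances share an unobserved donor. When instances are i.i.d. given the donor, the first moment already identifies the classifier. We show that higher orders still matter, because they reduce the computational cost.

We consider binary labels, a standard Gaussian instance marginal in $\mathbb R^d$, and a posterior $g(\langle w,x\rangle)$ with known link $g$. Learners make statistical queries involving $s$ instances and the order-$s$ moment tensor. For fixed bag size $m$, order $s\ge3$ and nontrivial accuracy, we bound the optimal exponent of $d$ from both sides by polynomial approximation degrees of $g$, at errors of order $\sqrt{s\log m/m}$ and $\sqrt{s/m}$. For large $m$ and $s\le m/\log^2m$, the exponent lies between $\Omega(m/(s\log m))$ and $O(m/s)$ for halfspaces, and is $\Theta(\log^2(m/s))$ for logistic regression.

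## 1 Introduction

Weakly supervised learning replaces individual labels by cheaper information. In LLP, this information is the number of labels of each class in a bag. If bags are formed uniformly at random, expectations over labeled instances can be estimated without bias (Busa-Fekete et al., 2023), so many efficient supervised algorithms carry over. Real bags are often not random. Cells from one donor, for example, share physiological factors that the learner does not see.

For such structured bags, Ma et al. (2026) introduced LLP via moment matching (LLP-MM). They proved that the minimizer set can only shrink as the order grows, and observed large gains from higher orders on patient-grouped blood cells. They named donor-specific correlations as the open case for their theory. This raises a basic question: what does each additional order provide under donor effects?

Minimizer sets cannot answer it. If the instances are i.i.d. given the donor, the minimizer is already unique at order one (Section 3.1). We give a computational answer for binary Gaussian single-index models. Our contributions are as follows.

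- **A lower bound for every link.** For $d$ polynomially large in the other parameters, learners restricted to order-$s$ statistical queries need $d^{\Omega(D)}$ queries or inverse tolerance, up to a factor $O(m^2)$. Here $D$ is the $L^1$ approximation degree of the link at error $O(\sqrt{s\log m/m})$. The query model includes bounded-precision gradient training of squared-loss LLP-MM of order at most $s/2$.
- **An upper bound for arbitrary donors.** For fixed $m$, accuracy and $s\ge3$, we give an order-$s$ learner with $O(d^K)$ queries and inverse tolerance. Here $K$ is a sandwiching degree of the link at error $\Omega(\sqrt{s/m})$.
- **The exponent at each order.** For large $m$ and $3\le s\le m/\log^2m$, the two bounds agree up to a factor $O(\log m)$ for halfspaces and up to a constant for logistic regression.

**Earlier work.** Saket (2021) proved NP-hardness of properly learning halfspaces from worst-case bags. Brahmbhatt et al. (2023) learn Gaussian halfspaces efficiently when instances are independent given their labels. Hoshino (2026) studies identification from grouped reports under latent cluster effects. None of these works relates computational cost to moment order.

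Several of our tools are borrowed. $L^1$ approximation degree governs agnostic statistical query learning (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). We use its dual witness, together with the hidden-direction method of Diakonikolas et al. (2017). Our learner grows a subspace, as in Chen et al. (2021) and Diakonikolas et al. (2025), and uses sandwiching polynomials (Bazzi, 2009). Measuring difficulty by an exponent of $d$ follows Damian et al. (2024).

In our setting the labels follow the model exactly, so only the grouping can hide the signal. The main new step is a donor law that cancels all low-degree signal in the first $s$ moments exactly.

## 2 Preliminaries

### 2.1 Label Proportions with Donor Effects

A bag is generated by drawing a latent donor $U$, and then $x_1,\dots,x_m$ independently from a distribution $P_U$ on $\mathbb R^d$. The donor law is unknown and arbitrary, subject to $\mathbb E_UP_U=N(0,I_d)$. Given the donor and the bag, labels are independent, and $y_j=1$ with probability
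$$f_w(x_j)=g(\langle w,x_j\rangle).$$
The measurable link $g:\mathbb R\to[0,1]$ is known and the unit vector $w$ is not. This satisfies the structured-bag assumption of Ma et al. (2026).

The learner sees the bag and $z=\sum_jy_j$. It seeks $\hat f$ with $\|\hat f-f_w\|^2\le\varepsilon$ in Gaussian $L^2$. We write $\gamma=N(0,1)$, and expectations of univariate functions are taken under $\gamma$.

### 2.2 Learners of Order $s$

The empirical factorial moment tensor $\widehat{\mathbf M}^{(s)}$ is the law of $s$ labels drawn without replacement from the bag. Its entries span the polynomials of degree at most $s$ in $z$.

**Definition 2.1.** An *order-$s$ query* is a tensor-valued function $h(x_1,\dots,x_s)$ with entries in $[-1,1]$. As in Kearns (1998), an oracle returns $\mathbb E\langle h,\widehat{\mathbf M}^{(s)}\rangle$ up to a stated tolerance. An *order-$s$ learner* accesses the data only through adaptively chosen queries of this kind.

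Each coordinate of the gradient of the order-$r$ squared-loss LLP-MM risk is a multiple of an order-$2r$ query, provided $2r\le m$ and the model has bounded derivatives.

The *exponent* $e_s=e_s(g,m,\varepsilon)$ is the infimum of $a\ge0$ such that, as $d\to\infty$, some order-$s$ learner uses $O(d^a)$ queries of tolerance $\Omega(d^{-a})$ and succeeds with probability $2/3$ for every $w$ and every donor law.

### 2.3 Two Approximation Degrees

Let $\deg_1(g,\tau)$ be the least degree of a polynomial $P$ with $\mathbb E|g-P|\le\tau$.

Let $\deg_\pm(g,\tau)$ be the least $K$ with the following property. For all $a\in\mathbb R$, $b\in[0,1]$ and $G\in\{g,g^2\}$, there are polynomials $P^\pm$ of degree at most $K$, measurable in $a$, with
$$P^-(t)\le G(a+bt)\le P^+(t)\quad\text{for all }t,\qquad \mathbb E(P^+-P^-)\le\tau .$$

We use the hypercontractive inequality $\|P\|_2\le e^K\|P\|_1$ for polynomials of degree $K$ (Janson, 1997, Ch. 5).

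## 3 Methodology

We first explain why identification is not the issue, then describe the learner, and finally state the guarantees.

### 3.1 Beyond Minimizer Sets: A Second-Order Illustration

For a predictor $f$ with error $e=f-f_w$, conditional independence gives
$$\mathbb E\Big(\sum_je(x_j)\Big)^2=m\|e\|^2+m(m-1)\,\mathbb E\big(\mathbb E[e\mid U]\big)^2\ge m\|e\|^2. \tag{1}$$
Hence $f_w$ is the unique minimizer of first-order matching.

The following intuition guides both proofs. A constant instance-level error changes the predicted count by at least about $\sqrt m$, and an $s$-th moment detects deviations of size $\sqrt{sm}$. An efficient learner, however, handles $f_w$ through a polynomial approximation with some error $\tau$. Donors can align this error across a bag, which changes the count by $m\tau$. The two effects balance at $\tau\approx\sqrt{s/m}$.

### 3.2 A Multi-Order Learner

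For $\|\mu\|<1$, put $b=\sqrt{1-\|\mu\|^2}$ and $\overline G_\mu(x)=\mathbb E_{t\sim\gamma}G(\langle\mu,x\rangle+bt)$. The candidate predictor is $\overline g_\mu$. Let $v_\mu=\overline g_\mu-\overline{g^2}_\mu\in[0,1/4]$. With independent fair signs $\sigma_j$, define
$$R_\mu=z-\sum_j\overline g_\mu(x_j)+\sum_j\sigma_j\sqrt{1-v_\mu(x_j)} .$$
The last term equalizes the predicted label noise across instances. For an even $k<s$, define the nonnegative weights
$$\Omega_\mu=\big\{R_\mu^{l-2},\ R_\mu^{l-2}(R_\mu\pm\sqrt{km})^2:\ l=2,4,\dots,k\big\}.$$

Let $H_j$ be the normalized Hermite tensor. Let $c_j(a)$ be the $j$-th Hermite coefficient of any of the four sandwiching polynomials at $(a,b)$. The learner searches a tree of subspaces, of bounded depth and rooted at $V=\{0\}$.

1. For every $\mu$ in a fine net of the open unit ball of $V$, estimate $\mathbb ER_\mu^k$ and all tensors
$$T=\mathbb E\big[\omega\,c_j(\langle\mu,x_1\rangle)H_j(x_1)\big],\qquad\omega\in\Omega_\mu,\quad 1\le j\le K .$$
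2. Flatten each tensor to a $d\times d^{j-1}$ matrix and project its columns onto $V^\perp$. For each left singular vector $u'$ with a large singular value, create the child $V+\mathbb Ru'$.
3. Over the whole tree, output the $\overline g_\mu$ with the smallest estimated $\mathbb ER_\mu^k$.

### 3.3 Theoretical Analysis

**Theorem 3.1 (Lower bound).** There is an absolute constant $C$ with the following property. In the model of Section 2.1, let $m\ge3$ and $1\le s\le m$, and suppose
$$D=\deg_1\big(g,\,C\sqrt{s\log m/m}\big)\ge1,\qquad d\ge\max\{m^6,D^4,C\}.$$
Consider an order-$s$ learner making at most $\exp(d^{1/3}/8)$ queries of tolerance at least $Cm^2d^{-D/12}$. Then there are $w$, a donor law and a valid oracle for which, with probability at least $0.9$,
$$\|\hat f-f_w\|^2\ge(1-4d^{-1/3})\operatorname{Var}(g).$$

Such a learner barely improves on a constant predictor.

**Theorem 3.2 (Upper bound).** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. In the model of Section 2.1, let $3\le s\le m$, and suppose $K=\deg_\pm(g,c_\varepsilon\sqrt{s/m})$ is finite. For all large $d$, the learner of Section 3.2 attains error $\varepsilon$ with $O(d^K)$ order-$s$ queries of tolerance $\Omega(d^{-K})$. The hidden constants depend on $g,m,s,\varepsilon$, but not on the donor law.

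When the queries are answered from sampled bags, the running time is $d^{O(K+1)}$ up to such a constant, counting evaluations of the univariate functions above at unit cost. For $\varepsilon<\operatorname{Var}(g)$ and $3\le s\le m$, the two theorems give
$$\tfrac1{12}\deg_1\Big(g,C\sqrt{\tfrac{s\log m}m}\Big)\ \le\ e_s\ \le\ \deg_\pm\Big(g,c_\varepsilon\sqrt{\tfrac sm}\Big). \tag{2}$$

## 4 Examples

**Corollary 4.1.** Fix $g$ and $0<\varepsilon<\operatorname{Var}(g)$. Let $m\to\infty$ with $3\le s\le m/\log^2m$. With constants depending on $g$ and $\varepsilon$:

1. For a halfspace with label noise rate $\eta\in[0,1/2)$, that is, $g=\eta+(1-2\eta)\mathbb I\{t>0\}$,
$$\Omega\Big(\frac m{s\log m}\Big)\le e_s\le O\Big(\frac ms\Big).$$
2. For logistic regression, $g=1/(1+e^{-t})$, we have $e_s=\Theta(\log^2(m/s))$.
3. For every link with positive variance, $e_s\to\infty$.

With random bags, the first two models are learned by a single average, since $\mathbb E[(z-m\,\mathbb Eg)x_1]=\mathbb E[tg(t)]\,w$. The growth of the exponent is therefore caused by the donors.

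## 5 Conclusion

Under conditionally i.i.d. donor effects, higher moment orders leave the minimizer of LLP-MM unchanged. For Gaussian single-index models they lower the exponent of the dimension, by an amount that (2) expresses through polynomial approximation.

The results have limits. The lower bound concerns order-$s$ queries. It does not cover the cross-entropy version of LLP-MM, whose gradient is a nonpolynomial function of the whole bag. Its hard donors are finitely supported, so bags contain repeated instances. The upper bound uses the same moments as LLP-MM but a different algorithm, and its constant in $m$ is very large. Finally, a factor $\log m$ remains open for halfspaces.

## A Proof of Theorem 3.1

We build a one-dimensional donor law that hides the signal approximately, correct it to hide the signal exactly, and embed it in $\mathbb R^d$.

We fix absolute constants in this order: a large $A$, a small $\tau_0$, and a large $C_0$. Put $\tau=C_0\sqrt{s\log m/m}$ and take $C\ge C_0/\tau_0$. Since $D\ge1$ and $\mathbb E|g-\frac12|\le\frac12$, we have $\tau\le\tau_0$. Also $m\tau\ge C_0\max(s,\sqrt m)$, so $s\le m/4$. Implied constants and $c>0$ are absolute and do not depend on $C_0$.

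By $L^1$ duality and rescaling, there is a function $\psi$ with
$$|\psi|\le1,\qquad \mathbb E[\psi\,t^j]=0\quad(0\le j<D),\qquad\mathbb E[g\psi]=\tau .$$
Write $\beta=\mathbb Eg$.

### A.1 An Approximate Donor Law

Define a base law $\mathsf B$ as follows.

- Draw $\theta$ uniformly from $[-\frac12,\frac12]$.
- Draw atoms $t_1,\dots,t_m$ i.i.d. from $(1+\theta\psi)\gamma$.
- Independently, draw masses $p\in(0,\infty)^m$ with density proportional to $S^me^{-S}$, where $S=\sum_ip_i$.

The donor's distribution is $\sum_ip_i\delta_{t_i}/S$. Let $n_i$ be the multiplicity of atom $i$ in a bag.

The joint density of $(n,p)$ is proportional to $\prod_ie^{-p_i}p_i^{n_i}/n_i!$ on $\{\sum n_i=m\}$. It is therefore obtained from an *unconditioned law* by conditioning on $\sum n_i=m$. Under the unconditioned law the pairs $(n_i,p_i)$ are i.i.d., with $\Pr(n_i=j)=2^{-j-1}$ and $p_i\mid n_i\sim\mathrm{Gamma}(n_i+1)$. In particular, $n_i$ has mean $1$ and $p_i$ is exponential with mean $2$. The conditioning event has probability $\frac12\binom{2m}m4^{-m}\ge1/(4\sqrt m)$.

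With $g_i=g(t_i)$ and $\psi_i=\psi(t_i)$, define
$$\varphi(\zeta)=e^{m\beta\zeta+Am\zeta^2},\qquad H(\zeta)=\varphi(\zeta)\prod_i(1+\zeta g_i)e^{-\zeta p_ig_i},$$
$$J(\zeta)=\sum_i\frac{\psi_ig_i}{1+\theta\psi_i}\Big(p_i-\frac1{1+\zeta g_i}\Big),\qquad W=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}H(\zeta)J(\zeta)\,d\zeta .$$
The weight $W$ is real by conjugate symmetry. Put $X=m\beta-\sum_i(p_i-1)g_i$ and
$$\mathcal G=\{|X|\le m\tau,\ J(0)\ge m\tau/2\}.$$

**Lemma A.1.** Always $|W|=O(S+m)$, and $W\ge e^{-X^2/m}$ on $\mathcal G$. Conditionally on $\theta$ and any $s$ of the $t_i$, we have $\mathbb E[|W|\,\mathbb I_{\mathcal G^c}]\le m^{O(1)}e^{-cm\tau^2}$.

*Proof.* The first claim follows from $|H(\mathrm iy)|\le e^{-(A-1)my^2}$ and $|J(\mathrm iy)|\le2(S+m)$.

On $\operatorname{Re}\zeta>-\frac12$ we have $\log H=X\zeta+Am\zeta^2+Q(\zeta)$, where $Q(0)=Q'(0)=0$ and $|Q''|\le4m$. Also $|J'|\le8m$ there. On $\mathcal G$, the function $\log H$ has a real critical point $r$ with $|r|\le\tau/A$. At this point,
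$$H(r)\ge e^{-X^2/m},\qquad H(r+\mathrm iy)=H(r)e^{-Amy^2+\Delta(y)},\qquad|\Delta(y)|\le2my^2 .$$
Moving the contour to $\operatorname{Re}\zeta=r$ gives
$$W=\frac{H(r)}{2\sqrt{\pi Am}}\Big[J(0)\big(1+O(1/A)\big)+O(m\tau/A+\sqrt m)\Big],$$
with constants independent of $A$. For large $A$ and $C_0$, the bracket is at least $m\tau/4$, and $W\ge H(r)$.

Under the unconditioned law and given $\theta$, both $X$ and $J(0)$ are sums of independent subexponential terms. Their means are $-m\theta\tau$ and $m\tau$. Fixing $s$ atoms moves these means by $O(s)$. Bernstein's inequality and Cauchy–Schwarz give the last claim. ∎

The next lemma says that, after weighting by $W$, the count is nearly independent of every function of the atoms that is orthogonal to $\psi$.

**Lemma A.2.** Suppose $\mathbb Eh_i=1$, $\mathbb E[h_i\psi]=0$ and $\|h_i-1\|_1\le1/m$ for all $i$. For complex $|\xi|\le1/m$,
$$\mathbb E_n\Big|\,\mathbb E_{\mathsf B}\Big[W(1+\xi)^z\prod_ih_i(t_i)\,\Big|\,n\Big]-\varphi(\xi)\Big|\le m^{O(1)}e^{-cm\tau^2}.$$

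*Proof.* By continuity, assume $\operatorname{Re}\xi\ne0$.

*Step 1: an integral formula.* For $p\sim\mathrm{Gamma}(n+1)$ and a number $g\in[0,1]$,
$$\mathbb E\big[(1+\zeta g)e^{-\zeta pg}\big]=(1+\zeta g)^{-n}.$$
Inserting the factor $p-(1+\zeta g)^{-1}$ multiplies this by $n/(1+\zeta g)$. Averaging $(1+\xi)^z$ over the labels gives $\prod_i(1+\xi g_i)^{n_i}$.

Put $\eta=\xi-\zeta$, and define
$$\rho_i=\Big(\frac{1+\xi g}{1+\zeta g}\Big)^{n_i},\qquad q_i=\frac{\rho_i-1}\eta,$$
$$a_i(\zeta,v)=1+\eta\,\mathbb E[h_iq_i]+v\,\mathbb E[h_i\psi q_i],\qquad b_i(\zeta)=\mathbb E\Big[h_i\psi\rho_i\frac{n_ig}{1+\zeta g}\Big].$$
Then $\mathbb E[h_i(1+\theta\psi)\rho_i]=a_i(\zeta,\theta\eta)$. Let $L(\zeta,v)=\sum_ib_i\prod_{j\ne i}a_j$. The conditional expectation in the lemma equals
$$\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}\varphi(\zeta)\int_{-1/2}^{1/2}L(\zeta,\theta\eta)\,d\theta\,d\zeta .$$
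On the imaginary axis $|1+\zeta g|\ge1$, so $|L(\zeta,\theta\eta)|=O(m)$ when $\sum n_i=m$. We may therefore restrict to $|\operatorname{Im}\zeta|\le\tau$. The inner integral is
$$\frac{E_+(\zeta)-E_-(\zeta)}{\xi-\zeta},\qquad E_\pm(\zeta)=\int_{-\tau}^{\pm\eta/2}L(\zeta,v)\,dv .$$

*Step 2: the residue.* Let $\kappa=\tau/(8A)$. Keeping the endpoints $\pm\mathrm i\tau$ fixed, move the contour of the $E_+$ term to the other three sides of the rectangle reaching $\operatorname{Re}\zeta=\kappa$. Move that of the $E_-$ term likewise to $\operatorname{Re}\zeta=-\kappa$. Exactly one of them crosses the pole $\zeta=\xi$, which contributes $\varphi(\xi)E_\pm(\xi)$.

At $\zeta=\xi$ we have $b_i=\partial_va_i$, so $L=\partial_v\prod_ja_j$. The contribution of the pole is thus
$$\varphi(\xi)\Big(1-\prod_ja_j(\xi,-\tau)\Big).$$

*Step 3: the remainders.* At a cost of $4\sqrt m$, we use the unconditioned law of $n$. For $|\zeta|\le2\tau$, $|v|\le1$ and $\varrho=|\zeta|+1/m$,
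$$a_j=1+n_j(\eta\beta+v\tau)+O\big(\varrho(\varrho+|v|)\,n_j^2e^{n_j/10}\big).$$
Using $\mathbb E|a_j|\le(\mathbb E|a_j|^2)^{1/2}$,
$$\mathbb E_n|a_j|\le\exp\big(\operatorname{Re}(\eta\beta+v\tau)+O(\varrho^2+\varrho|v|+\tau^2|v|^2)\big).$$
In particular, $\mathbb E_n|\prod_ja_j(\xi,-\tau)|=O(e^{-m\tau^2/2})$, while $|\varphi(\xi)|=O(1)$. By independence of the $n_j$,
$$|\varphi(\zeta)|\,\mathbb E_n|L|\le O(m)\exp\Big(m\big[\tau\operatorname{Re}v+A\operatorname{Re}\zeta^2+C_1(|\zeta|^2+|\zeta||v|+\tau^2|v|^2)\big]\Big),$$
where $C_1$ does not depend on $A$.

For $E_+$, write $\zeta=r+\mathrm iy$ with $0\le r\le\kappa$, and $v=-(1-\lambda)\tau+\lambda\eta/2$ with $\lambda\in[0,1]$. By the AM–GM inequality and $\tau\le\tau_0$, the bracket is, up to $O(1/m)$, at most
$$-\tfrac12(1-\lambda)\tau^2-\tfrac12\lambda\tau r+A(r^2-y^2)+C_2|\zeta|^2\ \le\ -\tfrac12\tau r+2Ar^2-\tfrac12Ay^2 .$$
Here $C_2$ depends only on $C_1$, and we take $A\ge2C_2$. The right side is at most $-\tau^2/(32A)$ when $r=\kappa$ or $|y|=\tau$. The term $E_-$ is symmetric. Finally, $|\xi-\zeta|\ge1/m$ on the new contours. ∎

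### A.2 Exact Cancellation

For a partition $\mathcal P$ of the coordinates of $\mathbb R^r$, let $\gamma_{\mathcal P}$ be the law in which each block shares one value and the block values are i.i.d. from $\gamma$. For a symmetric function $F$ on $\mathbb R^r$, put
$$\|F\|=\max_{\mathcal P}\int|F|\,d\gamma_{\mathcal P}.$$
Call $F$ *blind* if, for every $\mathcal P$, integrating any one block value against $\psi\gamma$ gives zero.

A *test* is a tuple $\mathbf F=(F_0,\dots,F_s)$ of blind functions on $\mathbb R^s$ with $\|\mathbf F\|=\max_l\|F_l\|<\infty$. Its value at a donor and its target value are
$$T\mathbf F=\mathbb E\Big[\sum_lF_l(x_1,\dots,x_s)\binom zl\,\Big|\,\text{donor}\Big],\qquad N(\mathbf F)=\sum_l\varphi_l\,\mathbb E_0F_l .$$
Here $\varphi(\xi)=\sum_l\varphi_l\xi^l$, and $\mathbb E_0$ refers to bags from $\mathsf B$ with $\theta=0$. Let $\mathsf M^+=W\,\mathbb I_{\mathcal G}\,\mathsf B$, which is a positive measure by Lemma A.1.

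**Lemma A.3.** $\big|\int T\mathbf F\,d\mathsf M^+-N(\mathbf F)\big|\le m^{O(s)}e^{-cm\tau^2}\|\mathbf F\|$.

*Proof.* Sum over the at most $m^s$ choices of atoms for the first $s$ instances. Given $n$, this choice is independent of everything else. For a fixed choice, $F_l$ is a function of at most $s$ atoms and is orthogonal to $\psi$ in each. These atoms have joint density at most $(3/2)^s$, so Lemma A.1 lets us drop $\mathbb I_{\mathcal G}$.

The projection $h\mapsto h-\tau^{-1}\mathbb E[h\psi]\,g$ onto $\psi^\perp$ has $L^1$ norm at most $2/\tau$. Approximate $F_l$ in $L^1$ by simple functions on rectangles, and apply this projection in each variable. At a cost of $(2/\tau)^s$, this reduces the claim to products of functions $h\perp\psi$ with $\|h\|_1\le1$.

Each such $h$ is a combination of two functions allowed in Lemma A.2, with coefficients $O(m)$. Apply that lemma, and extract the coefficient of $\xi^l$ by Cauchy's formula at a cost of $m^l$. ∎

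**Lemma A.4.** $\|\mathbf F\|\le m^{O(s)}\int|T\mathbf F|\,d\mathsf M^+$.

*Proof.* Let $\bar F_l$ be the average of $F_l$ over the $s$-subsets of the bag. Then $T\mathbf F$ is the conditional mean, given the donor, of
$$\bar\Psi=\sum_{l\le s}\bar F_l\sum_{|Y|=l}\ \prod_{j\in Y}g(x_j).$$
This function is symmetric, and each of its terms involves at most $2s$ instances. It is therefore the U-statistic of a symmetric function $\Psi$ on $\mathbb R^{2s}$.

*Step 1: $\|\Psi\|\le m^{O(s)}\int|T\mathbf F|\,d\mathsf M^+$.* Work under the unconditioned law, and omit the first $2s$ atoms from the sums defining $X$, $J(0)$ and $S$. Consider the event that $|\theta|\le m^{-1/2}$ and these sums are within $O(s+\sqrt m)$ of $0$, $m\tau$ and $2m$. By Chebyshev's inequality it has probability $\Omega(m^{-1/2})$.

Restoring the first $2s$ atoms, with any locations and any masses in $[0,1]$, preserves these estimates. Then $\mathcal G$ holds and $W\ge e^{-O(s)}$. The density of $\mathsf B$ relative to the unconditioned law is proportional to $S^me^{-S/2}$. Its maximum is at least $1$ and is attained at $S=2m$, so it too is at least $e^{-O(s)}$ here.

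It follows that $\mathsf M^+$ dominates $m^{-O(s)}$ times a probability law under which $S\le4m$ and the first $2s$ pairs $(t_i,p_i)$ are i.i.d. from $\gamma\otimes\mathrm{Unif}[0,1]$, independently of the rest.

Now $S^{2s}\,T\mathbf F$ is a polynomial of degree at most $2s$ in $p_1,\dots,p_{2s}$. If $\sum k_i=2s$, its coefficient of $\prod p_i^{k_i}$ is a multinomial coefficient times $\Psi$, evaluated with $t_i$ repeated $k_i$ times. Integrate against the product of the shifted Legendre polynomials of degrees $k_i$, which is bounded by $1$. This annihilates every other monomial, and multiplies the chosen coefficient by
$$\prod_i\frac{(k_i!)^2}{(2k_i+1)!}\ge12^{-2s}.$$
Taking absolute values and integrating over the $t_i$ proves Step 1.

*Step 2: $\|\mathbf F\|\le m^{O(s)}\|\Psi\|$.* Write the Hoeffding decomposition with respect to $\gamma$ as
$$\bar F_l=\sum_{|Z|\le s}F_{l,|Z|}(x_Z).$$
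It arises by expanding $\delta_{x_j}=\gamma+(\delta_{x_j}-\gamma)$, so it holds under every $\gamma_{\mathcal P}$. Integrating one argument of $F_{l,k}$ against $\gamma$ or $\psi\gamma$ gives zero.

Fix disjoint sets $I,\Lambda\subset[m]$ of sizes $k,l\le s$. Integrate $\bar\Psi$ against $\delta_{x_j}-\gamma$ on $I$, against $\psi\gamma$ on $\Lambda$, and against $\gamma$ elsewhere. The resulting function of $x_I$ has norm at most $2^s\|\Psi\|$.

The term indexed by $(Z,Y)$ vanishes unless
$$\Lambda\subset Y,\qquad I\setminus Y\subset Z\subset I\cup Y .$$
Put $j=|Y\setminus\Lambda|$ and $i=|Z\cap\Lambda|$. The only term with $i=j=0$ is $\tau^lF_{l,k}$. In general there are at most $(2m)^jm^i$ terms. Each has $|Z|\ge k-j+i$ and norm at most $2^j\tau^{l-i}\|F_{l+j,|Z|}\|$.

Let $\nu=20m/\tau$ and $x^*=\max_{l,k}\tau^l\nu^{2l+k}\|F_{l,k}\|$. The bounds above give
$$x^*\le2^s\nu^{3s}\|\Psi\|+x^*\sum_{i+j\ge1}5^{-(i+j)}=2^s\nu^{3s}\|\Psi\|+\tfrac9{16}x^* .$$
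Finally, $F_l=\sum_{Z\subset[s]}\binom m{|Z|}\binom s{|Z|}^{-1}F_{l,|Z|}(x_Z)$, which proves Step 2. ∎

**Proposition A.5.** There is a donor law $\mathsf M\le\frac32\mathsf M^+$ with $\int T\mathbf F\,d\mathsf M=N(\mathbf F)$ for every test. Its instance marginal is exactly $\gamma$.

*Proof.* By Lemmas A.3 and A.4, the map
$$T\mathbf F\mapsto\int T\mathbf F\,d\mathsf M^+-N(\mathbf F)$$
is a well-defined linear functional on a subspace of $L^1(\mathsf M^+)$. Its norm is at most $m^{O(s)}e^{-cC_0^2s\log m}\le\frac12$. By Hahn–Banach it is represented by a function $\chi$ with $|\chi|\le\frac12$. Take $\mathsf M=(1-\chi)\mathsf M^+$.

The test $F_0=1$ shows that $\mathsf M$ has mass one. The tests $F_0=\frac1s\sum_jh(x_j)$ give $\mathbb Eh(x_1)=\int h\,d\gamma$ for all $h\perp\psi$. The test $F_1=1$ gives $\mathbb Eg(x_1)=\varphi_1/m=\beta$. Since $g$ and $\psi^\perp$ span $L^1(\gamma)$, the marginal is $\gamma$. ∎

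### A.3 The Query Bound

For a unit vector $w$, replace each atom $t_i$ by $t_iw$ plus an independent standard Gaussian vector in $w^\perp$. This gives a donor law with marginal $N(0,I_d)$.

An order-$s$ query is the mean of a $[-1,1]$-valued function of $(x_1,\dots,x_s,\tilde z)$, where $\tilde z$ counts the positives among $s$ labels drawn without replacement. Let $P_w$ be the law of this tuple, and let $\mathcal P$ be the pattern of ties among its instances. Let $P_0$ have the same law of $(\mathcal P,\tilde z)$, with independent standard Gaussian blocks. It does not depend on $w$.

Monomials of degree less than $D$ in the block values, restricted to one pattern and symmetrized, are blind. Also, $\Pr(\tilde z=j\mid z)$ has degree at most $s$ in $z$. By Proposition A.5, given $(\mathcal P,\tilde z)$, the projections of the blocks on $w$ therefore have Gaussian moments below degree $D$.

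Let $\mathsf Q$ be the law with $\mathcal P$ as under $\mathsf B$, Gaussian blocks, and $\tilde z$ uniform on $\{0,\dots,s\}$. Put $\Delta_w=d(P_w-P_0)/d\mathsf Q$.

We have $\mathsf M\le O(S+m)\mathsf B$, and under $\mathsf B$ the variable $S$ is independent of the bag and has mean $2m$. So the density of $P_w$, marginalized to $(\mathcal P,\tilde z)$ and any $r$ blocks, is $O(m^2(3/2)^r)$. The Hoeffding component of $\Delta_w$ on these blocks is consequently $O(m^2(5/2)^r)$. It contains only Hermite degrees at least $\max(r,D)$.

Let $\rho=d^{-1/3}$, so that $s\sqrt\rho\le1$. If $|\langle w,w'\rangle|\le\rho$, then
$$|\langle\Delta_w,\Delta_{w'}\rangle_{\mathsf Q}|\le O(m^4)\sum_r\binom sr7^r\rho^{\max(r,D)}\le C'm^4\rho^{D/2}=:\alpha^2 .$$
Similarly, $\|\Delta_w\|_{\mathsf Q}^2\le C'm^48^s$.

We use a standard counting fact. Suppose some vectors have squared norms at most $B$ and pairwise inner products at most $\alpha^2$ in absolute value. If a unit vector has absolute inner product at least $2\alpha$ with $r$ of them, Cauchy–Schwarz gives $(2\alpha r)^2\le rB+r^2\alpha^2$. Hence $r\le B/(3\alpha^2)$.

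By Hoeffding's inequality for random sign vectors, there are $\lfloor\exp(d^{1/3}/4)\rfloor$ unit vectors with pairwise inner products at most $\rho$ in absolute value. Draw $w$ uniformly from them, and answer each query by its value under $P_0$ whenever that answer is valid.

Fix the learner's randomness and consider its run against $P_0$. At tolerance $2\alpha$, each answer is invalid for at most $8^sd^{D/6}\le\exp(d^{1/3}/16)$ vectors. So with probability $1-o(1)$, the actual run equals this run, whose output $\hat f$ does not depend on $w$.

The functions $f_w-\beta$ have squared norm $\operatorname{Var}(g)$ and pairwise inner products at most $\rho\operatorname{Var}(g)$ in absolute value. By the counting fact, $\|\hat f-f_w\|^2\ge(1-4\rho)\operatorname{Var}(g)$ for all but $1/(3\rho)$ of them. Averaging over $w$ proves the theorem. ∎

## B Proof of Theorem 3.2

**Lemma B.1.** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For $3\le s\le m$ and $\tau=c_\varepsilon\sqrt{s/m}$, there are an even $k<s$ and $Z>0$ such that the score $\mathcal S(\mu)=(\mathbb ER_\mu^k)^{2/k}/Z$ satisfies:

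1. For every $\mu$, $\ \mathcal S(\mu)\ge1+\|\overline g_\mu-f_w\|^2-\varepsilon/4$.
2. $\mathcal S(\mu)\le1+\varepsilon/4$ whenever
$$\big|\mathbb E\big[\omega\big(G(\langle w,x_1\rangle)-\overline G_\mu(x_1)\big)\big]\big|\le2\tau\,\mathbb E\omega\quad\text{for all }\omega\in\Omega_\mu,\ G\in\{g,g^2\}. \tag{3}$$

*Proof.* We drop the subscript $\mu$. Put $e=f_w-\overline g$ and $e'=f_w-f_w^2-v$. Since $\langle\mu,x\rangle+bt$ is standard Gaussian, $\mathbb Ee'=0$.

Write $R=\sum_jX_j$, where $X_j=e(x_j)+Y_j$ and
$$Y_j=y_j-f_w(x_j)+\sigma_j\sqrt{1-v(x_j)} .$$
Given the bag, the $Y_j$ are independent and centered, with variances $1+e'(x_j)$. Thus $\mathbb EX_1^2=1+\|e\|^2$. Also $|X_j|,|Y_j|\le2$.

We treat two regimes. In the first, $k=2$ and $Z=m$. In the second, $k$ is large, $k/m$ is small, and $Z=km\exp(-1)$.

*Part 1.* For $k=2$, use the calculation in (1).

In the second regime we use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). For uniformly bounded centered i.i.d. variables of variance $\sigma^2\ge3/4$, it states that their sum exceeds $\sigma\sqrt{km}$ with probability at least $\exp(-(1+o(1))k/2)$, uniformly as $k\to\infty$ and $k/m\to0$.

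Given $U$, the $X_j$ are i.i.d. with variance at least $3/4$. If $(\mathbb E[X_1\mid U])^2\le\varepsilon/8$, we apply the bound in the direction of the mean and get
$$\mathbb E[R^k\mid U]^{2/k}\ge(1-o(1))\big(\mathbb E[X_1^2\mid U]-\varepsilon/8\big)Z .$$
Otherwise the left side is at least $m^2\varepsilon/8$, and the same inequality holds. Average over $U$ using Jensen's inequality.

*Part 2.* Let $M_l=\mathbb ER^l$ and $\delta=\tau\sqrt{m/k}$. For even $l\le k$,
$$R^{l-1}=\frac{R^{l-2}(R+\sqrt{km})^2-R^{l-2}(R-\sqrt{km})^2}{4\sqrt{km}} .$$
So (3) gives $m\,\mathbb E[R^{l-1}e(x_1)]\le\delta(M_l+kmM_{l-2})$.

Given the bag, $R-Y_1$ is independent of $Y_1$. Taylor expansion around $R-Y_1$ gives
$$\mathbb E[R^{l-1}Y_1]=(l-1)\,\mathbb E\big[R^{l-2}(1+e'(x_1))\big]+O\big(l^2\,\mathbb E(|R|+2)^{l-3}\big),$$
with no remainder when $l=2$.

For $l\ge4$, the random signs alone force $\|R\|_{l-2}=\Omega(\sqrt{lm})$. By Minkowski's inequality, the remainder is then $O(l\sqrt{l/m}\,M_{l-2})$. Moreover, (3) gives $\mathbb E[R^{l-2}e'(x_1)]\le4\tau M_{l-2}$.

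Since $M_l=m\,\mathbb E[R^{l-1}X_1]$, we obtain, for $\delta\le\frac12$,
$$M_l\le m\,(l-1+\delta'k)\,M_{l-2}.$$
Here $\delta'=O(\delta)$ if $k=2$, and $\delta'=O(\delta+\sqrt{k/m})$ in general. For $k=2$ this gives $\mathcal S\le1+O(\delta)$. In the second regime, multiplying over $l$ gives
$$\log\frac{M_k^{2/k}}{km}\le\int_0^1\log(x+2/k+\delta')\,dx ,$$
which tends to $-1$ as $1/k$ and $\delta'$ tend to zero.

Thus there is $c_0=c_0(\varepsilon)$ such that both parts hold when $\delta\le c_0$ and either $k=2$ or $1/c_0\le k\le c_0m$. Take the largest even $k\le\min(s-1,c_0m)$ if it is at least $1/c_0$, and $k=2$ otherwise. Then $s/k$ is bounded in terms of $\varepsilon$, so a small $c_\varepsilon$ ensures $\delta\le c_0$. ∎

*Proof of Theorem 3.2.* Below, "constant" means depending only on $g,m,s,\varepsilon$. Let $\eta=\tau/(K+1)$.

By hypercontractivity, $|c_j|\le2e^K$. Since $|R_\mu|\le2m$, the products $\omega c_j$ are bounded by a constant. The instance $x_1$ is Gaussian, so Bessel's inequality bounds $\|T\|_F$ by the same constant. We estimate each $T$ within $\eta/4$ in Frobenius norm and each score within $\varepsilon/8$. Let the constant $B$ bound the norms of the estimates.

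We keep the singular values that are at least $\eta/4$. There are at most $16B^2/\eta^2$ of them per tensor. Hence a tree with constant depth and constant mesh has constant size.

*The distinguished net point.* At a node $V$, let $w_V$ be the projection of $w$, and let $\mu$ be the nearest net point. Write $w-w_V=\|w-w_V\|\,u$ with a unit vector $u\perp V$, and put $w'=\mu+bu$.

As the mesh tends to zero, so do $\|w-w'\|$ and $\|f_w-f_{w'}\|$, at a rate depending only on $g$. Replacing $w$ by $w'$, with the same donors, changes the law of a labeled bag by at most $m\|f_w-f_{w'}\|$ in total variation. For a small constant mesh, this changes $\mathcal S(\mu)$ by at most $\varepsilon/8$. By Cauchy–Schwarz, it also changes each $\langle T,u^{\otimes j}\rangle$ by at most $\eta/4$.

*Either a good score or progress.* If (3) holds in the model with $w'$, then $\mathcal S(\mu)\le1+3\varepsilon/8$ in the true model.

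Suppose instead that it fails with a positive sign. The negative sign is handled in the same way with $P^-$. Since $\omega\ge0$ and $\mathbb E\omega\ge1$, the upper sandwiching polynomial at $a=\langle\mu,x_1\rangle$ satisfies
$$\mathbb E\big[\omega\big(P^+(\langle u,x_1\rangle)-\mathbb E_tP^+(t)\big)\big]\ge\tau\,\mathbb E\omega\ge\tau .$$
Expanding $P^+$ in Hermite polynomials gives a tensor with $|\langle T,u^{\otimes j}\rangle|\ge\eta$. Its estimate in the true model has absolute inner product at least $\eta/2$ with $u^{\otimes j}$.

The singular values $\lambda_i$ and left singular vectors $u_i$ of the projected flattening therefore satisfy
$$\sum_i\lambda_i^2\langle u_i,u\rangle^2\ge\eta^2/4,\qquad\sum_i\lambda_i^2\le B^2 .$$
So some retained $u_i$ has $\langle u_i,u\rangle^2\ge\eta^2/(8B^2)$. The corresponding child multiplies $\|w-w_V\|^2$ by at most $1-\eta^2/(8B^2)$.

*Termination.* As $b\to0$, we have $\|G(\langle w',\cdot\rangle)-\overline G_\mu\|\to0$. The weights are bounded, so (3) holds once $b$ is below a constant. Also, $b^2$ exceeds $\|w-w_V\|^2$ by at most twice the mesh. Thus some node at constant depth has a score of at most $1+3\varepsilon/8$. The output has score at most $1+5\varepsilon/8$, and Part 1 of Lemma B.1 bounds its error by $\varepsilon$.

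*Queries.* After averaging over the signs, $R_\mu^k$ and each $\omega$ have degree at most $k$ in $z$, and each of their terms involves at most $k$ instances. The factor depending on $x_1$ raises this number to at most $k+1\le s$. By exchangeability, every required quantity is a constant combination of order-$s$ expectations.

Hermite entries have second moment at most one, so we can truncate them at a constant times $d^{K/2}$. Each of the $O(d^K)$ entries is needed to accuracy $\Omega(d^{-K/2})$. Tolerance $\Omega(d^{-K})$ therefore suffices. ∎

## C Proof of Corollary 4.1

**Lower bounds on $\deg_1$.** The squared Hermite coefficients of $e^{\mathrm i\lambda t}$, in absolute value, form a Poisson law with mean $\lambda^2$. By a Chernoff bound, the projection of $\sin\lambda t$ on degrees at most $K$ has norm at most $\exp(K/2-0.3\lambda^2)$.

A best $L^1$ approximant $P$ of degree $K$ has $\|P\|_1\le2$, hence $\|P\|_2\le2e^K$. Taking $\lambda=6\sqrt K$ gives
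$$\mathbb E|g-P|\ge\mathbb E[g(t)\sin\lambda t]-2e^{-9K}.$$

For the threshold function,
$$\mathbb E[\mathbb I\{t>0\}\sin\lambda t]=(2\pi)^{-1/2}e^{-\lambda^2/2}\int_0^\lambda e^{x^2/2}dx=\Omega(1/\lambda).$$
Hence $\deg_1(g,\tau)=\Omega(\tau^{-2})$ for halfspaces, as $\tau\to0$.

For the logistic link, move the contour of $\mathbb E[g(t)e^{\mathrm i\lambda t}]$ to $\operatorname{Im}t=2\pi$. The pole at $\mathrm i\pi$ gives
$$\mathbb E[g(t)\sin\lambda t]=\sqrt{2\pi}\,e^{\pi^2/2-\pi\lambda}+O(e^{-2\pi\lambda}).$$
Hence $\deg_1(g,\tau)=\Omega(\log^2(1/\tau))$.

A bounded link with positive variance is not almost everywhere equal to a polynomial. So $\deg_1(g,\tau)\to\infty$ as $\tau\to0$.

**Upper bounds on $\deg_\pm$.** The Chebyshev–Markov–Stieltjes polynomials (Akhiezer, 1965, Ch. 2) sandwich any threshold with degree $O(K)$. Their gap is the mass at that threshold of a law sharing its first $K$ moments with $\gamma$. The characteristic function of such a law is exponentially close to the Gaussian one up to frequency $c\sqrt K$. By Esseen's smoothing inequality, its atoms have mass $O(K^{-1/2})$. For a halfspace, both $g$ and $g^2$ are affine functions of a threshold, so $\deg_\pm(g,\tau)=O(\tau^{-2})$.

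For the logistic link, $G(a+bt)$ is analytic and bounded by one on $|\operatorname{Im}t|\le\pi/2$. Let $K$ be large and even, and put $r=4\sqrt K$. The degree-$K$ Chebyshev truncation $P$ on $[-r,r]$ has uniform error at most $\delta=e^{-\Omega(\sqrt K)}$ there. Outside that interval, $|P(t)|\le2(2t/r)^K$. Therefore
$$P^\pm=P\pm\big(\delta+3(2t/r)^K\big)$$
are sandwiching polynomials with gap at most $2\delta+6\cdot2^{-K}$. Hence $\deg_\pm(g,\tau)=O(\log^2(1/\tau))$.

Substitute these estimates into (2), noting that $m/(s\log m)\ge\sqrt{m/s}\to\infty$ when $s\le m/\log^2m$. ∎
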